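# Buffered Aloha with *K*-Exponential Backoff: A Short Derivation of the Stable Regions in the Decoupled Model

Claude

*Autonomous unpublished manuscript*

*Abstract*—Lee and Dai modeled a buffered Aloha network with *K*-Exponential Backoff as a set of independent queues sharing one probability of success *p*. They obtained a characteristic equation for *p* and, using a Poisson approximation, the stable regions of the retransmission factor *q*. We give a short proof of these results under the same modeling assumptions. The proof uses no Markov chain, no Lambert W function and no approximation of the saturated operating point. That point is the solution of $H(p)=n$ for a decreasing function $H$, where $n$ is the number of nodes. At both roots of the characteristic equation, $H/n$ equals the offered load. Both ends of the quasi-stable region are therefore found by setting the load to one, for every cutoff phase *K*. The results concern the decoupled model, not the network of interacting queues that it approximates.

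## I. INTRODUCTION

Nodes that share a channel by random access must decide how quickly to retry after a collision. If they retry too soon, the channel fills with collisions. If they wait too long, their buffers fill with packets. Stability analysis asks which choices avoid both failures.

The starting point is Abramson's Poisson model [2], whose slotted version has throughput $Ge^{-G}$ at attempt rate $G$. One line of later work studies backoff protocols exactly. With infinitely many unbuffered senders, Aldous [3] proved that binary exponential backoff is unstable, and Goldberg and Lapinskas [4] extended this to all backoff protocols. Exact results for finitely many saturated senders appear in [5], [6].

A second line assumes that every transmission succeeds with the same probability, independently of the past [7], [8]. This approximation can fail [6], but it gives explicit answers. Lee and Dai [1] applied it to buffered nodes; see also [11] and the later developments [12]–[14]. Their main result consists of the characteristic equation $p=\exp(-\hat\lambda/p)$, where $\hat\lambda$ is the aggregate input rate, and the stable regions of $q$ built on its two roots $p_S\le p_L$ [1, Theorems 1–3 and Table I]. Here stability means that the throughput equals the input rate.

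The derivation in [1] first solves a Markov chain for the head-of-line (HOL) packet. It then approximates the saturated operating point $p_A$ separately for Geometric Retransmission ($K=1$) and Exponential Backoff ($K=\infty$), the latter through the Lambert W function. The more general treatment of Zhao and Dai [14] also starts from a stationary distribution, that of a Markov renewal process.

In this paper, neither the stationary distribution nor $p_A$ has to be computed. We only need to know whether $p_A$ lies between $p_S$ and $p_L$, and we show that

$$p_S\le p_A\le p_L\iff \rho(p_L,q)\le 1\le\rho(p_S,q),$$

where $\rho$ is the offered load. This holds for all $K$ and reduces the problem to the equation $\rho=1$, which is linear in $q$ for $K=1$ and $K=\infty$. Table I lists the outcome.

**Table I.** Stable regions under assumptions (A1)–(A3) of Section II, for $n\ge2$ and $0<\hat\lambda=n\lambda\le e^{-1}$. Intervals are intersected with $(0,1)$.

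| | Geometric Retransmission ($K=1$) | Exponential Backoff ($K=\infty$) |
|---|---|---|
| Absolute-stable region $S_L$ | $\left[\frac{\lambda(1-p_L)}{p_L(1-\lambda)},\,-\frac{\ln p_S}{n}\right]$ | $\left[\frac{1-p_L}{1-\lambda},\,-\frac{\ln p_S}{n}\right]$ |
| Maximum throughput in $S_L$ | $e^{-1}$, at $q=1/n$ | $\sim\frac{\ln n}{n}$, at $q\sim\frac{\ln n}{n}$, as $n\to\infty$ |
| Quasi-stable region $S_A$ | contained in $S_L$ | $\left[\frac{1-p_L}{1-\lambda},\,\frac{1-p_S}{1-\lambda}\right]$ |
| Stable region $S=S_L\cup S_A$ | $S_L$ | $S_A$ |
| $S$ as $n\to\infty$, $\hat\lambda$ fixed | both ends tend to $0$ | ends tend to $1-p_L$ and $1-p_S$ |
| Maximum throughput in $S$ | $e^{-1}$, at $q=1/n$ | $e^{-1}$, at $q=\frac{1-e^{-1}}{1-e^{-1}/n}$ |

Several ingredients are known. The relation "throughput equals attempt rate times probability of success" is classical. It is used for the whole network in [1], [11], and its per-node form appears in [14]. Kumar, Altman, Miorandi and Goyal [9] replaced the backoff chain by a renewal argument for saturated nodes and proved uniqueness of the fixed point by monotonicity. Liew, Zhang and Chen [10] associated a backoff factor with each root of the throughput equation for Exponential Backoff. Analogous regions for the initial transmission probability are studied in [13], [14]. Our contribution is to use the load comparison above to obtain the regions of [1] by one argument, with no case analysis in $K$ and no approximation beyond those that define the model.

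Section II sets up the model and proves the characteristic equation. Sections III and IV determine the two regions. Section IV-C records two statements in [1] that need qualification, and Section V concludes.

We keep the notation of [1] and add $\tau$, $m$ and $Q$:

- $n$, $K$, $q$: number of nodes, cutoff phase, retransmission factor
- $\lambda$, $\hat\lambda=n\lambda$: input rate of one node and of the network
- $p$: probability of success
- $\tau$: fraction of slots in which a node transmits
- $m$, $\rho=\lambda m$: mean service time and offered load
- $Q(p)$: the value of $q$ at which $\rho=1$

## II. PRELIMINARY ANALYSIS

### A. Model and Characteristic Equation

There are $n\ge2$ nodes, each with an infinite buffer and Bernoulli arrivals of rate $0<\lambda<1$. An HOL packet that has collided $i$ times is in phase $\min(i,K)$ and is sent in each slot with probability $q^{\min(i,K)}$. Here $0<q<1$ and $1\le K\le\infty$. The basic assumption of [1] is the following.

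**(A1) Decoupling.** The nodes are independent. Each transmission succeeds with the same probability $p$, independently of the past, and $p=(1-\tau)^{n-1}$.

By the law of large numbers, a fraction $p$ of a node's transmissions succeed. Thus

$$\text{throughput of a node}=\tau p. \tag{1}$$

**Theorem 1.** *Assume (A1), fix $\hat\lambda>0$, and suppose that the network is in steady state, so that each node has throughput $\lambda=\hat\lambda/n$. Then $p=(1-\lambda/p)^{n-1}$. As $n\to\infty$, with $q$ and $K$ allowed to depend on $n$, every limit point of $p$ is positive and satisfies*

$$p=\exp(-\hat\lambda/p). \tag{2}$$

Proof: By (1), $\tau=\lambda/p$, which gives the first claim. Since $p=(1-\tau)^{n-1}\le e^{-n\tau/2}$, we have $\hat\lambda=n\tau p\le-2p\ln p$, so $p$ stays bounded away from $0$. Hence $\tau=O(1/n)$ and $\ln p=(n-1)\ln(1-\tau)=-\hat\lambda/p+O(1/n)$. □

The stable regions of [1] are defined using this exponential form, for saturated nodes as well, with $n$ kept as a finite parameter [1, (21), (43)]. We do the same from here on.

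**(A2) Poisson approximation.** The relation $p=(1-\tau)^{n-1}$ is replaced by $p=e^{-n\tau}$.

By (1), the network throughput at any equilibrium is then $-p\ln p$. This function increases strictly from $0$ to $e^{-1}$ on $(0,e^{-1}]$ and decreases strictly to $0$ on $[e^{-1},1]$. No input rate above $e^{-1}$ can be carried, so we assume $0<\hat\lambda\le e^{-1}$.

Equation (2) reads $-p\ln p=\hat\lambda$. It has roots $p_S\le e^{-1}\le p_L$, and

$$-p\ln p\ge\hat\lambda\iff p_S\le p\le p_L. \tag{3}$$

### B. Offered Load

A packet collides at least $i$ times with probability $(1-p)^i$. Its next attempt then takes $w_i=q^{-\min(i,K)}$ slots on average. The mean service time and the offered load are therefore

$$m(p,q)=\sum_{i\ge0}(1-p)^iw_i,\qquad \rho(p,q)=\lambda\, m(p,q). \tag{4}$$

In particular,

$$m^{Geo}=1+\frac{1-p}{pq},\qquad m^{Exp}=\frac{q}{p+q-1}, \tag{5}$$

with $m^{Exp}=\infty$ when $p+q\le1$.

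Fix $0<p<1$, and let $q$ range over $(0,\infty)$ in (4). Then $m$ decreases continuously from $\infty$ to $1$, strictly wherever it is finite. For $K=\infty$ this is clear from (5). For finite $K$, $m$ is a polynomial of degree $K$ in $1/q$ with positive coefficients and constant term $1$. Hence $\rho(p,q)=1$ has a unique root $q=Q(p)$, and

$$\rho(p,q)\le1\iff q\ge Q(p),\qquad \rho(p,q)\ge1\iff q\le Q(p). \tag{6}$$

Solving $\lambda m=1$ in (5) gives

$$Q^{Geo}(p)=\frac{\lambda(1-p)}{p(1-\lambda)},\qquad Q^{Exp}(p)=\frac{1-p}{1-\lambda}. \tag{7}$$

Since $m$ is nonincreasing in $p$, we have $Q(p_L)\le Q(p_S)$. Also $Q(p_L)<1$, because $\rho(p_L,1)=\lambda/p_L\le 1/n$. All intervals of retransmission factors below are understood to be intersected with $(0,1)$.

## III. ABSOLUTE-STABLE REGION

To describe the approach to the desired point $p_L$, Lee and Dai use two further modeling rules [1, (18)–(21), (25), (43)].

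**(A3) Transient behavior.** The instantaneous attempt rate $G$ is a sum over the nodes. A node in phase $i\ge1$ contributes $q^i$, and any other node contributes $\lambda$. The probability of success is updated by applying (1) and (A2) to the throughput that a node would have at the current value $p_t$:

$$p_{t+1}=\exp\left(-\frac{n}{p_t}\min\left\{\lambda,\frac1{m(p_t,q)}\right\}\right). \tag{8}$$

The *absolute-stable region* $S_L$ is the set of $q$ that meet the two criteria of [1, Section III]: the load $\rho(p_L,q)$ is at most $1$, and $G\le-\ln p_S$ in every configuration of phases.

**Theorem 2.** *Assume (A1)–(A3) and $0<\hat\lambda\le e^{-1}$. For every $n\ge2$ and $1\le K\le\infty$,*

$$S_L=[q_l,q_u],\qquad q_l=Q(p_L),\qquad q_u=-\frac{\ln p_S}{n}=\frac{\lambda}{p_S}. \tag{9}$$

*Moreover, if $q\ge q_l$ and $p_0>p_S$, then $p_t\to p_L$.*

Proof: By (6), the first criterion is $q\ge q_l$. The largest possible value of $G$ is $n\max(\lambda,q)$, and $\lambda<q_u$. So the second criterion is $q\le q_u$.

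For convergence, let $U(p)=\exp(-\hat\lambda/p)$. This map is continuous and increasing, and it fixes $p_L$. It satisfies $U(p)>p$ on $(p_S,p_L)$ and $U(p)<p$ on $(p_L,1]$. Its iterates $U^t(p_0)$ therefore converge monotonically to $p_L$ from any $p_0>p_S$.

The map in (8) is at least $U$ everywhere. It equals $U$ on $[p_L,1]$, where $\rho\le1$. Thus $p_t$ either enters $[p_L,1]$ and follows $U$ from then on, or stays between $U^t(p_0)$ and $p_L$. In both cases $p_t\to p_L$. □

For $q_l\le q<q_u$, every configuration gives $p_0=e^{-G}>p_S$ and so leads to $p_L$. At $q=q_u$ there is one borderline configuration: all nodes in phase 1, which gives $e^{-G}=p_S$.

### A. Geometric Retransmission (K=1)

The region in Table I follows from (7) and (9). Since $\lambda<p_L$, we have $q_l<\lambda/p_L\le q_u$. So $S_L$ is nonempty for every $\hat\lambda\le e^{-1}$, and at $\hat\lambda=e^{-1}$ it contains $q_u=1/n$. For fixed $\hat\lambda$, both ends are $O(1/n)$.

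### B. Exponential Backoff (K=∞)

Here $q_l=(1-p_L)/(1-\lambda)$. It increases with $\hat\lambda$, whereas $q_u$ decreases. As $\hat\lambda\to0$, the equation $-p\ln p=\hat\lambda$ gives

$$1-p_L\sim\hat\lambda,\qquad -\ln p_S\sim\ln(1/\hat\lambda).$$

At $\hat\lambda=c\ln n/n$ with $c>0$ fixed, it follows that $q_l/q_u\to c$ as $n\to\infty$. The largest input rate with $S_L\neq\varnothing$ is therefore asymptotic to $\ln n/n$, and so is the corresponding $q$.

## IV. QUASI-STABLE REGION

A saturated node has throughput $1/m$. By (1) and (A2), the operating point $p_A$ of a saturated network solves $-p\ln p=n/m$, that is,

$$H(p)=n,\qquad\text{where } H(p)=(-p\ln p)\,m(p,q). \tag{10}$$

This is equation (46) of [1]. The *quasi-stable region* $S_A$ is the set of $q$ for which the saturated service rate $n/m(p_A,q)$ is at least $\hat\lambda$ [1, (47)–(49)]. The *stable region* is $S=S_L\cup S_A$.

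**Theorem 3.** *Assume (A1), (A2) and $0<\hat\lambda\le e^{-1}$. For every $n\ge2$, $1\le K\le\infty$ and $0<q<1$, equation (10) has a unique root $p_A\in(0,1)$. The quasi-stable region is*

$$S_A=[Q(p_L),\,Q(p_S)]. \tag{11}$$

Proof: In (4), write each $w_i$ as $1$ plus a sum of nonnegative increments and exchange the order of summation. This gives

$$H(p)=(-\ln p)\Big(1+\sum_{i=1}^{K}(w_i-w_{i-1})(1-p)^i\Big). \tag{12}$$

The second factor is at least $1$ and nonincreasing in $p$. It is a polynomial for finite $K$ and equals $p\,m^{Exp}$ for $K=\infty$. So $H$ decreases continuously from $\infty$ to $0$ on $(0,1)$, strictly wherever it is finite. Hence $p_A$ exists and is unique.

At $p=p_S$ and $p=p_L$ we have $-p\ln p=n\lambda$, so $H(p)=n\rho(p,q)$. Since the saturated service rate is $-p_A\ln p_A$,

$$
\begin{aligned}
q\in S_A&\iff p_S\le p_A\le p_L &&\text{by (3)}\\
&\iff H(p_L)\le n\le H(p_S)&&\text{since } H \text{ decreases}\\
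&\iff \rho(p_L,q)\le1\le\rho(p_S,q)\\
&\iff Q(p_L)\le q\le Q(p_S)&&\text{by (6).}\qquad\square
\end{aligned}
$$

By Section II-B, the interval (11) is nonempty. The maximum stable throughput is therefore $e^{-1}$ for every $K$ and $n$. The regions $S_L$ and $S_A$ have the same left end, so $S$ is simply the longer of the two.

### A. Geometric Retransmission and Exponential Backoff

If $\lambda\ge p_S$, then $q_u$, $Q^{Geo}(p_S)$ and $Q^{Exp}(p_S)$ are all at least $1$, and $S_L=S_A$ for both protocols. Otherwise $\lambda<p_S<1/2$, and (7) gives

$$\frac{Q^{Geo}(p_S)}{q_u}=\frac{1-p_S}{1-\lambda}<1,\qquad \frac{Q^{Exp}(p_S)}{q_u}=\frac{p_S(1-p_S)}{\lambda(1-\lambda)}>1.$$

In either case,

$$S^{Geo}=S_L^{Geo}=\left[\frac{\hat\lambda(1-p_L)}{p_L(n-\hat\lambda)},\,-\frac{\ln p_S}{n}\right],\qquad S^{Exp}=S_A^{Exp}=\left[\frac{1-p_L}{1-\hat\lambda/n},\,\frac{1-p_S}{1-\hat\lambda/n}\right]. \tag{13}$$

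As $n\to\infty$ with $\hat\lambda$ fixed, the first interval shrinks to $0$. The second tends to $[1-p_L,1-p_S]$, which is the large-$n$ region of [1]. At $\hat\lambda=e^{-1}$ we have $p_S=p_L=e^{-1}$, and $S^{Exp}$ is a single point that tends to $1-e^{-1}$. This completes the proof of Table I.

The limiting interval contains $q=1/2$ exactly when $p_L\ge1/2$, that is, when $\hat\lambda\le\frac12\ln2$. This is the condition found in [1] for binary exponential backoff.

### B. General Cutoff Phase and the Saturated Point

Nothing in this subsection is needed for Table I. It shows how the same formulas give the lower endpoint in Appendix I of [1] and the conclusions of its Appendices II and III.

1. For finite $K$, the leading term of $m$ as a polynomial in $1/q$ is $(1-p)^K/(pq^K)$. With $K$, $p$ and $\hat\lambda$ fixed, it follows that $Q(p)\sim(1-p)\big(\hat\lambda/(np)\big)^{1/K}$ as $n\to\infty$. By (9) and (11), the whole stable region shrinks to $0$ for every finite $K$.
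2. For $K=\infty$, (5) and (10) give $p_A-(1-q)=q(-p_A\ln p_A)/n$. Hence $0<p_A-(1-q)<1/(en)$.
3. By (12), $H$ increases with $K$, and therefore so does $p_A$. For finite $K$, the second factor in (12) is at most $w_K=q^{-K}$. Hence $p_A\le\exp(-nq^K)$, which tends to $0$ for fixed $q$ and $K$.

### C. Two Qualifications to the Original Statements

Table I of [1] lists $S_A^{Geo}=\varnothing$. The argument given there considers only $q\notin S_L^{Geo}$, so the entry should be read as $S_A^{Geo}\setminus S_L^{Geo}=\varnothing$. That is what (13) proves. Under the literal definition [1, (49)], $S_A^{Geo}$ is the nonempty interval (11). The region $S^{Geo}$ is the same under both readings.

It is also asserted in [1] that the saturated iteration $p\mapsto\exp(-n/(pm))$ converges to $p_A$. This is false in general. For $K=\infty$, its derivative at $p_A$ is $-n(1-q)/(qp_A)$, so $p_A$ is repelling once $n>q/(1-q)$. The definition of $S_A$ involves only the fixed point, and our proof does not use this convergence.

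## V. CONCLUSIONS

In the decoupled model of buffered Aloha, the characteristic equation follows from counting successful transmissions. Under the Poisson approximation and transient rules of [1], the stable regions follow from the series (4) for the mean service time. For every cutoff phase, the quasi-stable region runs from the retransmission factor that gives unit load at $p_L$ to the one that gives unit load at $p_S$. The absolute-stable region has the same left end and ends at $-\ln p_S/n$. We make no claim about queueing delay, which Lee and Dai analyze in a separate paper, or about the accuracy of the model for interacting queues.
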